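# Selective MPC Revisited: A Short Proof that the Leakage is Differentially Private

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective multi-party computation hides key frequencies from each server by adding a geometric number of dummy records and showing the server only a random subset of all records. The main theorem of Humphries, Akhavan Mahdavi, Veitch, and Kerschbaum states that the server's view satisfies pure differential privacy. Their proof estimates a ratio of two infinite sums of binomial probabilities. In this work, we prove the theorem without computing the distribution of the view. We observe that on two inputs differing in one record, each execution becomes a copy of the other after conditioning on a single coin toss. The resulting privacy budget is never larger than the original one and is exactly tight. The same proof covers colluding servers.

## 1 Introduction

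Telemetry systems often gather key-value pairs from many clients in order to publish the frequency and mean of each key. Multi-party computation (MPC) lets a group of servers do this without seeing the values, but hiding the keys as well is expensive. The *selective MPC* protocol of Humphries et al. [5] leaves the keys in the clear and protects their counts instead. It adds a geometric number of dummies, with parameter $r$, to every key, and it routes each record so that a given server receives it with probability $p$.

Neither step gives pure differential privacy (DP) alone. With only dummies, the observed count is an upper bound on the true count, and with only selection it is a lower bound. The main theorem of Humphries et al. [5, Theorem 6.1] is that the two steps together give pure DP. If each client holds at most $\lambda$ pairs, their privacy budget is

$$
\lambda\ln\left(\max\left\{\frac{1}{1-r},\ \frac{1}{1-p}+1-r\right\}\right). \tag{1}
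$$

They prove this by writing the probability of each observation as an infinite mixture of binomials and bounding the ratio of two such mixtures.

In this paper, we compare the executions themselves. Suppose that one input has an extra record. With probability $1-p$, that record misses the server, and the larger input behaves exactly like the smaller one. With probability $1-r$, the smaller input receives a dummy with the same key, and it then behaves exactly like the larger one. These two statements are the two inequalities that DP requires. The second is a probabilistic reading of a step in [5]. The first is familiar from privacy amplification by subsampling, and it replaces the longer half of the original proof.

Our contribution is a proof of the theorem with three features.

- It uses only independence and the memorylessness of the geometric distribution.
- It holds for all $p$, $r$, and $\lambda$, and it removes the summand $1-r$ from (1). The remaining bound is optimal.
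- It applies without further calculation to a coalition of servers.

## 2 Preliminaries

### 2.1 Differential Privacy

**Definition 2.1 (Pure Differential Privacy [2]).** Fix a symmetric neighbouring relation on datasets. We call a randomized algorithm $M$ *$\epsilon$-DP* when

$$
\Pr[M(\mathcal S)\in T]\le e^{\epsilon}\Pr[M(\mathcal S')\in T]
$$

holds for all neighbours $\mathcal S,\mathcal S'$ and all sets $T$ of outputs.

### 2.2 The Geometric Distribution

A random variable $x$ is geometric with parameter $r\in(0,1)$ if $\Pr[x=v]=(1-r)^v r$ for $v=0,1,2,\dots$. It satisfies $\Pr[x\ge1]=1-r$ and

$$
\Pr[x-1=v\mid x\ge 1]=\frac{(1-r)^{v+1}r}{1-r}=\Pr[x=v]. \tag{2}
$$

That is, given $x\geq 1$, the variable $x-1$ is again geometric with parameter $r$.

## 3 Problem Statement

We wish to bound what a server, called a *computation node*, learns while the data is collected.

### 3.1 Notation

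We follow the notation of [5]. A dataset $\mathcal S$ is a finite multiset of key-value pairs with keys in a set $\mathcal K$ of size $n$. The number of pairs with key $k$ is $q_k(\mathcal S)$. There are $\ell$ computation nodes. A *record* is either a real pair or a dummy.

### 3.2 Assumptions

- **Neighbouring datasets.** Two datasets are neighbours if at most $\lambda$ insertions and deletions of pairs turn one into the other. This includes the user-level setting of [5], in which a client holding at most $\lambda$ distinct keys is added or removed.
- **Trust model.** As in [5], the parties are semi-honest, the dummy generator does not collude with the nodes, and messages travel over secure anonymous channels.

## 4 Protocol Description

We recall the data collection phase of selective MPC [5, §5.1]. It has a public parameter $t\in\{2,\dots,\ell-1\}$. For each key, the dummy generator creates a geometric number of dummies with value $0$. Every record carries a flag, which is $1$ for real pairs and $0$ for dummies. The owner of a record picks a uniformly random set of $t$ nodes, independently for each record. Each chosen node is sent the key and one additive share each of the value and the flag.

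Any $t-1$ additive shares of a secret are uniform and independent of it, and the channels conceal the senders. A node therefore learns only how many records of each key it has received. Humphries et al. model this by the following *leakage algorithm* $L$, in which $p=t/\ell$ and all random choices are independent.

1. **Padding.** For each key $k$, draw a geometric variable $x_k$ with parameter $r$ and add $x_k$ dummies. Key $k$ now has $Y_k=q_k(\mathcal S)+x_k$ records.
2. **Selection.** Select each record with probability $p$. Output the histogram $Z=(Z_k)_{k\in\mathcal K}$ of the selected records.

Selection treats real pairs and dummies alike, so it depends on the input only through $Y=(Y_k)_{k\in\mathcal K}$.

## 5 Privacy

In this section, we state the privacy guarantee for $L$. Each step of the algorithm is responsible for one direction of Definition 2.1: selection can hide a record that is present, and padding can supply a record that is absent.

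**Theorem 5.1.** *For all $p,r\in(0,1)$, the leakage $L$ is $\epsilon_L$-DP, where*

$$
\epsilon_L=\lambda\ln\left(\max\left\{\frac{1}{1-r},\ \frac{1}{1-p}\right\}\right). \tag{3}
$$

The proof is in Appendix A. Since $1-r>0$, the budget (3) is at most (1), so Theorem 5.1 implies the theorem of Humphries et al. for every choice of parameters.

We next consider a fixed coalition $C$ of $c<t$ nodes. Let $L^C$ pad the input as before and assign each record an independent uniform $t$-set $U$ of nodes. It outputs the multiset of labels $(k,U\cap C)$, one for each record with $U\cap C\neq\emptyset$, where $k$ is the record's key. Thus the coalition is even told which of its members received the same record. It holds fewer than $t$ shares of each secret, so the shares tell it nothing more.

**Claim 5.2.** *If $1\le c<t\le \ell-c$, then $L^C$ is $\epsilon$-DP for*

$$
\epsilon=\lambda\ln\left(\max\left\{\frac{1}{1-r},\ \frac{\binom{\ell}{t}}{\binom{\ell-c}{t}}\right\}\right).
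$$

Taking $t=c+1$ gives the collusion bound of [5, §6], again without the summand $1-r$. Finally, the simple argument loses nothing.

**Claim 5.3.** *Let $\lambda\le n$. Then $L$ is not $\epsilon$-DP for any $\epsilon<\epsilon_L$. This is witnessed by adding a client with $\lambda$ distinct keys to any dataset.*

We prove the two claims in Appendices B and C. Theorem 5.1 does not depend on them.

## 6 Comparison with Other Work

**The original proof.** Humphries et al. [5, Appendix A] start from the formula

$$
\Pr[Z_k=z]=\sum_{v\ge0}(1-r)^v r\binom{q_k+v}{z}p^z(1-p)^{q_k+v-z}.
$$

In both directions, they absorb the change in $q_k$ by shifting the dummy count $v$. In one direction the shift leaves over a boundary term, which has to be estimated separately. We handle that direction with the selection coin, so no boundary term arises. Table 1 lists the steps of each proof.

| Task | Humphries et al. [5] | This work |
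|---|---|---|
| Describe the view | Mass function above, multiplied over the keys | Not needed |
| Bound the larger input by the smaller | Re-index the sum, apply the geometric ratio, widen the range | Condition on there being a dummy |
| Bound the smaller input by the larger | Re-index, split off a term, distinguish cases on $z$, truncate the denominator, bound a ratio of binomial coefficients | Condition on one record not being selected |

*Table 1: Steps in the two proofs.*

**Reduction to binary inputs.** Murakami et al. [7] prove pure DP for a closely related shuffle protocol (see Section 8). They reduce its privacy to that of a mechanism with a one-bit input and establish privacy for an asymmetric two-sided geometric dummy distribution. The one-sided distribution is then a special case. Their dummies are added after sampling, so applying this route to $L$ also requires finding the distribution of the selected dummies. Our proof needs neither that distribution, nor the reduction, nor the output probabilities of any mechanism.

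## 7 Discussion

**Privacy Limitations.** Humphries et al. [5, §9] show that (1) stays above $\lambda\ln\frac{1+\sqrt5}{2}\approx0.4812\,\lambda$ however many nodes are used, and they note that a tighter analysis would lower this floor. Theorem 5.1 and Claim 5.3 determine the true limit. With $\ell$ nodes, the smallest achievable budget is

$$
\min_{r,t}\epsilon_L=\lambda\ln\frac{\ell}{\ell-2},
$$

which is attained at $t=2$ and any $r\le 2/\ell$. It tends to zero as $\ell$ grows.

Reaching this value takes more dummies. Their expected number per key is $(1-r)/r$, which equals $\ell/2-1$ at $r=2/\ell$. For example, let $\ell=20$ and $\lambda=1$. Optimizing (1) gives a budget of $0.530$ with about $1.4$ dummies per key, while optimizing (3) gives $0.105$ with $9$.

**Scope.** Our results concern the leakage of the data collection phase. The security analysis in [5, §7] uses the leakage bound as a black box, and the published statistics have a separate privacy budget. We do not revisit either.

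## 8 Related Work

**Combining Sampling and Dummies.** The algorithm $L$ and the fact that it satisfies pure DP are due to Humphries et al. [5]. The identity behind (2) also drives the first case of their proof. The closest later work is the S1Geo-Shuffle protocol of Murakami et al. [7]. It samples records with probability $1-e^{-\epsilon/2}$, adds one-sided geometric dummies, and is $\epsilon$-DP under replacement of one record. Selecting from a geometric number of dummies leaves a geometric number, so their guarantee corresponds to the case $r=p$, $\lambda=2$ of (3). The sharper constant in that case should be credited to them.

Ghazi et al. [4] obtain pure DP in the shuffle model by letting users omit their input-dependent messages with some probability while noise messages are added. Feldman et al. [3] analyze subsampled batches whose sizes are masked by dummies, and their analysis also lets a dummy take the place of a removed record.

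**One-Sided Guarantees.** Each of our two inequalities is known in other settings. The inequality for selection is the easy direction of amplification by subsampling, where the output on the larger dataset is a mixture that contains the output on the smaller one. See, for example, Balle et al. [1]. The inequality for padding is the discrete form of the guarantee that one-sided Laplace noise provides in one-sided DP [6] and asymmetric DP [8]. Our observation is that these two inequalities, applied directly to an execution of $L$, prove the whole theorem with the exact constant.

## 9 Conclusion

The privacy of selective MPC rests on two events: a real record may go unseen, and a dummy may appear in its place. Conditioning on these events proves the main theorem of Humphries et al. in a few lines. Their probabilities, $1-p$ and $1-r$, determine the privacy budget exactly.

## A Proof of Privacy

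**Theorem 5.1 (restated).** *For all $p,r\in(0,1)$, the leakage $L$ is $\epsilon_L$-DP, where $\epsilon_L=\lambda\ln\max\{\frac1{1-r},\frac1{1-p}\}$.*

*Proof.* Let $\mathcal S$ be any dataset, let $\mathcal S^+$ be $\mathcal S$ with one extra pair, and let $k$ be the key of that pair. Fix a set $T$ of outputs.

First, run $L$ on $\mathcal S^+$. With probability $1-p$, independently of all other choices, the extra pair is not selected. What remains is a run on $\mathcal S$. Hence

$$
\Pr[L(\mathcal S^+)\in T]\ \ge\ \Pr[L(\mathcal S^+)\in T,\ \text{extra pair not selected}]\ =\ (1-p)\Pr[L(\mathcal S)\in T]. \tag{4}
$$

Next, run $L$ on $\mathcal S$. With probability $1-r$ we have $x_k\ge1$. Given this event, $x_k-1$ is geometric by (2), and all other choices are unaffected. Since $Y_k=q_k(\mathcal S^+)+(x_k-1)$, the vector $Y$, and therefore the output, is then distributed as in a run on $\mathcal S^+$. Hence

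$$
\Pr[L(\mathcal S)\in T]\ \ge\ \Pr[L(\mathcal S)\in T,\ x_k\ge 1]\ =\ (1-r)\Pr[L(\mathcal S^+)\in T]. \tag{5}
$$

By (4) and (5), deleting or inserting one pair multiplies the probability of $T$ by at most $\max\{\frac1{1-p},\frac1{1-r}\}$. Neighbours are at most $\lambda$ such steps apart, so the total factor is at most $e^{\epsilon_L}$. $\square$

## B Privacy under Collusion

*Proof of Claim 5.2.* Put $1-p=\binom{\ell-c}{t}/\binom{\ell}{t}$, which is the probability that a uniform $t$-set avoids $C$. With this probability, independently of all other choices, the extra pair contributes no label. So (4) holds for $L^C$. Real pairs and dummies are labelled by the same rule, so the labelling depends on the input only through $Y$. So (5) holds for $L^C$ as well. Chaining at most $\lambda$ steps as before gives the claim. $\square$

## C Proof of Tightness

*Proof of Claim 5.3.* Let $\mathcal S'$ be $\mathcal S$ with one extra pair for each key in a set $J$ of size $\lambda$. Define

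$$
T_0=\{Z: Z_k=0\ \text{for all } k\in J\},\qquad
T_1=\{Z: Z_k>q_k(\mathcal S)\ \text{for all } k\in J\}.
$$

Both sets have positive probability on every input. Insert the extra pairs one at a time, and consider the step that inserts key $k$.

On the larger input of this step, an output in $T_0$ forces the extra pair to be unselected. So (4) is an equality for $T_0$. The smaller input has exactly $q_k(\mathcal S)$ pairs with key $k$, so an output in $T_1$ forces $x_k\ge1$. So (5) is an equality for $T_1$.

Multiplying over the $\lambda$ steps gives

$$
\frac{\Pr[L(\mathcal S)\in T_0]}{\Pr[L(\mathcal S')\in T_0]}=(1-p)^{-\lambda},
\qquad
\frac{\Pr[L(\mathcal S')\in T_1]}{\Pr[L(\mathcal S)\in T_1]}=(1-r)^{-\lambda}.
$$

The larger of these two ratios is $e^{\epsilon_L}$. $\square$
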